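\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BB}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Reconstruction of intermediate states]{Reconstruction of intermediate states in Hamilton-Jacobi equations with a smooth convex Hamiltonian $H(p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
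Let a Lipschitz initial function for $u_t+H(\nabla u)=0$ be recovered exactly by solving the equation backward from time $T$. We ask on what fraction of space the state at an intermediate time $t$ is recovered too, and we compute the worst case for every convex $H$ of class $C^4$. It is $1$ if $H$ is a polynomial of degree at most two, and exactly $(1-t/T)^r+(t/T)^r$ otherwise, where $r$ is the dimension of the set of characteristic velocities.

\medskip
\noindent\textbf{Keywords.} Hamilton-Jacobi equations, forward and backward viscosity solutions, reconstruction, Ma-Trudinger-Wang tensor, lattices.

\medskip
\noindent\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45, 49Q22.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $H:\R^n\to\R$ be convex and let $u$ be the forward viscosity solution of
\begin{equation}\label{HJ}
u_t+H(\nabla u)=0\quad\text{in}\quad(0,T)\times\R^n
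\end{equation}
with an initial function $g_0$. All initial functions in this paper are Lipschitz. Let $w$ be the backward viscosity solution with $w(T,\cdot)=u(T,\cdot)$. One always has $w\le u$. Following Misztela and Plaskacz \cite{MP}, we call $g_0$ \emph{reconstructible in time $T$} if $w(0,\cdot)=g_0$.

Misztela and Plaskacz identified the reconstructible functions as the initial values of backward solutions, and asked whether they satisfy $u=w$ at all times. They proved this for Mayer problems on the line, and for concave-convex Hamiltonians with convex data. They disproved it for a model with three states. Here we ask a quantitative question. If the backward solution recovers the whole initial state, \emph{how much} of an intermediate state must it recover?

\begin{Def}
The \emph{coincidence set} of $g_0$ at time $t\in[0,T]$ is
$$C_t=\{\,x\in\R^n\mid u(t,x)=w(t,x)\,\}.$$
Let $|\cdot|$ denote the Lebesgue measure and $\BB_R$ the closed ball of radius $R$ about $0$. The \emph{lower density} of a set $C$ is $\liminf_{R\to\infty}|C\cap\BB_R|/|\BB_R|$. It is called the \emph{density} when the limit exists. For $r\ge1$ and $s\in[0,1]$ we put
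$$\beta_r(s)=(1-s)^r+s^r.$$
\end{Def}

\begin{Ex}\label{checker}
Let $H(p)=\sqrt{1+|p|^2}$, $T=1$ and $0<h<1/\sqrt n$. Put $Y=2h\Z^n$ and $X=Y+(h,\dots,h)$. The function $g_0(x)=\sqrt{1-\dist(x,Y)^2}$ is reconstructible, and its coincidence set is a checkerboard:
\begin{equation}\label{board}
C_t=\big(Y+(1-t)[-h,h]^n\big)\cup\big(X+t\,[-h,h]^n\big).
\end{equation}
We verify this in Section \ref{prel}. The density of $C_t$ is $\beta_n(t)$, so $u\ne w$ if $n\ge2$. This Hamiltonian satisfies the assumptions of \cite{MP}.
\end{Ex}

Our main result is that this loss has nothing to do with the particular Hamiltonian. We assume that
\begin{equation}\label{S}
H\ \text{is convex, of class $C^1$ on $\R^n$, and of class $C^4$ outside a finite set.}\tag{S}
\end{equation}
Let $L(v)=\sup_p\{\langle v,p\rangle-H(p)\}$. The \emph{rank} of $H$ is the dimension of the convex set $\dom L=\{L<\infty\}$. A strictly convex $H$ has rank $n$. We call $H$ \emph{quadratic} if it is a polynomial of degree at most two.

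\begin{Th}\label{main}
Assume that $H$ satisfies \eqref{S} and has rank $r$. Let $T>0$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=10mm]
\item If $H$ is quadratic, then $u=w$ for every reconstructible initial function.
\item If $H$ is not quadratic, then there is a reconstructible initial function such that $C_t$ has density exactly $\beta_r(t/T)$ for every $t\in[0,T]$. No reconstructible initial function gives a smaller lower density at any time.
\end{enumerate}
\end{Th}

Thus the guaranteed fraction depends on a non-quadratic Hamiltonian satisfying \eqref{S} only through its rank. It is $2^{1-r}$ at time $T/2$, and $2/(r+1)$ on average in time.

\begin{Ex}
Let $H(p)=\frac12|p|^2+\eps p_1^4$. For $\eps=0$ the whole state at time $T/2$ is recovered whenever $g_0$ is reconstructible. For every $\eps>0$ only the fraction $2^{1-n}$ is guaranteed, although the perturbation involves a single variable. The same fraction $2^{1-n}$ occurs for $H(p)=|p|^q$ with $1<q<\infty$, $q\neq2$.
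\end{Ex}

The lower bound needs no smoothness. It comes from a formula of Steiner type.

\begin{Th}\label{lower}
Let $H$ be convex of rank $r\ge1$, and let $g_0$ be reconstructible in time $T$. Write $s=t/T$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=10mm]
\item The lower density of $C_t$ is at least $\beta_r(s)$.
\item If $H\in C^2$, $D^2H>0$, and every $C_t$ has a density, then this density equals $\sum_{k=0}^nc_k(1-s)^{n-k}s^k$ with constants $c_k\ge0$ and $c_0=c_n=1$.
\end{enumerate}
\end{Th}

In the plane we can list all the possibilities.

\begin{Cor}\label{plane}
Let $H\in C^4(\R^2)$ be non-quadratic with $D^2H>0$. A function $\theta$ on $[0,T]$ is the density of $C_t$ for some reconstructible initial function if and only if $\theta(t)=1-c\,\frac tT\big(1-\frac tT\big)$ with $0\le c\le2$.
\end{Cor}

\begin{Rem}
Backward solutions were used by Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS} to relate reversibility to smoothness. They are a basic tool in inverse design, see \cite{CP,EZ1,EZ2,CCH}. Theorem \ref{main}(a) is a form of Minty's theorem \cite{Mi}. For strictly convex $H$, an estimate of the form $|A_t|\ge(1-t)^n|A_0|+t^n|A_1|$ for the sections of a family of optimal rays is used in \cite[Sect.~3]{Comp} to obtain compactness estimates. Theorem \ref{lower}(a) is therefore only a modest extension of a known inequality. We derive it from a Jacobian computation that goes back to McCann \cite{Mc}.

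The new point, as far as we know, is that \emph{every} non-quadratic Hamiltonian satisfying \eqref{S} attains the bound. The closest earlier idea is due to Loeper \cite{Lo}: if a transport cost violates the weak form of the Ma-Trudinger-Wang condition \cite{MTW}, then some maximum of two cost functions has a disconnected contact set. This removes some of the optimal trajectories issuing from one crease of $g_0$. To reach $\beta_r$ we have to remove nearly all of them, from creases of all dimensions at once.
\end{Rem}

Section \ref{prel} collects the preliminaries, and Theorem \ref{lower} is proved in Section \ref{vol}. In Section \ref{proof} we prove Theorem \ref{main} and Corollary \ref{plane}. A Liouville theorem gives one momentum at which a partial trace of the Ma-Trudinger-Wang tensor has the unfavourable sign. We then build initial functions on lattices with very unequal sides, for which this single inequality suffices. Section \ref{further} concerns nonsmooth and state-dependent Hamiltonians.

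\section{Preliminaries on forward and backward solutions}\label{prel}

\noindent For a Lipschitz function $g$ and $t>0$ put
$$F_tg(y)=\min_{v}\{\,g(y-tv)+tL(v)\,\},\qquad B_tg(x)=\max_{v}\{\,g(x+tv)-tL(v)\,\},$$
and let $F_0g=B_0g=g$. By the Hopf-Lax formulas, $u(t,\cdot)=F_tg_0$ and $w(t,\cdot)=B_{T-t}F_Tg_0$. The following facts are standard, see \cite{CS,EZ2,MP}.

\begin{Prop}\label{basic}
Let $H,H'$ be convex and let $g,g'$ be $K$-Lipschitz.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=10mm]
\item $F_t$ and $B_t$ are monotone semigroups on the $K$-Lipschitz functions, and $B_tF_tg\le g\le F_tB_tg$. Hence $B_tF_tB_t=B_t$ and $F_tB_tF_t=F_t$. In particular, $B_Tg$ is reconstructible in time $T$.
\item Every optimal $v$ in the two formulas satisfies $|v|\le\rho$, where $\rho=(K+1)\big(\max_{\BB_{K+1}}H-H(0)\big)$.
\item If $F'_t$ corresponds to $H'$, then $\|F_tg-F'_tg'\|_\infty\le\|g-g'\|_\infty+t\max_{\BB_K}|H-H'|$. The same holds for $B_t$.
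\end{enumerate}
\end{Prop}

The constant in (b) is obtained by comparing $v$ with some $v_0\in\partial H(0)$ and using $L(v)\ge(K+1)|v|-\max_{\BB_{K+1}}H$. Part (c) follows from the comparison principle. It shows that for $K$-Lipschitz data only the values of $H$ on $\BB_K$ matter.

We use three reductions. First, the scaling $u(Tt,Tx)/T$ allows us to take $T=1$. We do so until the end of Section \ref{proof}.

Second, let $N$ be an invertible matrix, $p_0\in\R^n$, $b\in\R^n$, and
\begin{equation}\label{change}
\tilde H(q)=H(p_0+Nq)-H(p_0)-\langle b,Nq\rangle .
\end{equation}
Forward and backward solutions for $\tilde H$ correspond to those for $H$ by
\begin{equation}\label{change2}
u(t,x)=\langle p_0,x\rangle-tH(p_0)+\tilde u\big(t,N^{\top}(x-tb)\big).
\end{equation}
This preserves reconstructibility, and it preserves the density of $C_t$ when $C_t$ is periodic.

Third, let $H$ have rank $r$ with $1\le r<n$. After a rotation and the subtraction of a linear function from $H$, which only move each $C_t$ rigidly, we have $\dom L\subset\R^r\times\{0\}$. Then $H(p)=\hat H(p_1,\dots,p_r)$ with $\hat H$ of rank $r$. The operators $F_t$ and $B_t$ act separately on each slice $\R^r\times\{x''\}$, as the operators of $\hat H$. If $H$ satisfies \eqref{S}, so does $\hat H$, and $\hat H$ is quadratic exactly when $H$ is.

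For a reconstructible $g_0$ put $g_1=F_1g_0$ and
$$\Gamma=\{\,(x,y)\mid g_1(y)=g_0(x)+L(y-x)\,\},\qquad\pi_t(x,y)=(1-t)x+ty.$$
Thus $(x,y)\in\Gamma$ means that $x$ minimizes $g_0+L(y-\cdot)$. Since $g_1=F_1g_0$ and $g_0=B_1g_1$, we have $\pi_0(\Gamma)=\pi_1(\Gamma)=\R^n$.

\begin{Prop}\label{contact}
\textup{\textbf{(a)}} If $g_0$ is reconstructible and $L$ is strictly convex on $\dom L$, then $C_t=\pi_t(\Gamma)$ for all $t\in[0,1]$.

\textup{\textbf{(b)}} If $\Lambda\subset\R^n$ and $g_0(x)=-\inf_{a\in\Lambda}L(a-x)$ is Lipschitz, then $g_0$ is reconstructible.
\end{Prop}

\begin{proof}
(a) Let $0<t<1$. If $(x,y)\in\Gamma$ and $z=\pi_t(x,y)$, then
$$u(t,z)\le g_0(x)+tL(y-x)=g_1(y)-(1-t)L(y-x)\le w(t,z)\le u(t,z).$$
Conversely, let $z\in C_t$, and let $v$ and $v'$ be optimal for $u(t,z)$ and $w(t,z)$. For $x=z-tv$ and $y=z+(1-t)v'$ we get
$$g_1(y)-g_0(x)=tL(v)+(1-t)L(v')\ge L(y-x)\ge g_1(y)-g_0(x).$$
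So $(x,y)\in\Gamma$ and $v=v'$, which gives $z=\pi_t(x,y)$.

(b) We have $F_1g_0\ge0$ on $\Lambda$, hence $B_1F_1g_0\ge g_0$. The opposite inequality always holds.
\end{proof}

\begin{proof}[Verification of Example \ref{checker}]
Here $L(v)=-\sqrt{1-|v|^2}$ on $\BB_1$, so both parts of Proposition \ref{contact} apply. Let $(x,y)\in\Gamma$ with $x\notin X$. We claim that $y\in Y$. We may assume that $x\in[-h,h]^n$, and then $|x_j|<h$ for some $j$. Since $L$ has infinite slope on $\partial\BB_1$, we have $|y-x|<1$. Put $p=\nabla L(y-x)$ and $q=\nabla L(-x)$. The first order conditions at $x$ give $p_i=q_i$ if $|x_i|<h$, and $|p_i|\le|q_i|$ if $|x_i|=h$. The second order condition in the variable $x_j$ reads
$$(1+p_j^2)\sqrt{1+|p|^2}\ge(1+q_j^2)\sqrt{1+|q|^2}.$$
Hence $|p_i|=|q_i|$ for all $i$. So $y_i=0$ if $|x_i|<h$, and $y_i=x_i\pm h$ otherwise. This proves the claim.

For $y\notin Y$ the minimizers of $g_0+L(y-\cdot)$ therefore lie in $X$. As $g_0$ is constant on $X$, they are the points of $X$ nearest to $y$. For $y\in Y$ the function $g_0+L(y-\cdot)$ is nonnegative and vanishes exactly on $y+[-h,h]^n$. This gives \eqref{board}.
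\end{proof}

\section{The volume of the coincidence set}\label{vol}

\noindent We call $H$ \emph{regular} if $H\in C^2$ and $c^{-1}I\le D^2H\le cI$ for some $c>0$. Then $L$ is regular too. We need the following known fact \cite[Lemma 2.4]{CCH}. If $f_1\ge f_2$ on $\R^n$, where $f_1$ is semiconcave and $f_2$ is semiconvex with a linear modulus, then $f_1$ is differentiable at each point of $\{f_1=f_2\}$, and $\nabla f_1$ is Lipschitz on this set.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $g_0$ be $K$-Lipschitz, and suppose first that $H$ is regular. For $0<t<1$ the function $u(t,\cdot)$ is semiconcave and $w(t,\cdot)$ is semiconvex. So $V_t=\nabla H(\nabla u(t,\cdot))$ is Lipschitz on $C_t$. If $(x,y)\in\Gamma$, then $g_0(x)+tL((\cdot-x)/t)$ touches $u(t,\cdot)$ from above at $\pi_t(x,y)$. Hence $V_t(\pi_t(x,y))=y-x$, and $\pi_t:\Gamma\to C_t$ is bi-Lipschitz. Consequently the map
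$$X_t(z)=z+(t-\tfrac12)V_{1/2}(z)$$
is bi-Lipschitz from $C_{1/2}$ onto $C_t$ for $0<t<1$. The maps $X_0$ and $X_1$ are Lipschitz and onto $\R^n$. If $(x,y)\in\Gamma$ and $g_0$ is differentiable at $x$, then $y-x=\nabla H(\nabla g_0(x))$. So almost every point has exactly one preimage under $X_0$. The same is true for $X_1$.

Almost every $z\in C_{1/2}$ is a Lebesgue density point of $C_{1/2}$ at which $\nabla u(\frac12,\cdot)$ has a symmetric derivative, by Alexandrov's theorem \cite[Thm.~14.25]{Vi}. At such a point $DV_{1/2}$ is the product of a positive definite matrix and a symmetric one. Its eigenvalues $\nu_1,\dots,\nu_n$ are therefore real. As $X_t$ is bi-Lipschitz, $DX_t(z)$ is invertible for every $t\in(0,1)$, which forces $|\nu_i|\le2$. Thus
$$\det DX_t(z)=\prod_{i=1}^n\Big((1-t)\big(1-\tfrac{\nu_i}2\big)+t\big(1+\tfrac{\nu_i}2\big)\Big),\qquad1\pm\tfrac{\nu_i}2\ge0.$$
Let $E_R=C_{1/2}\cap\BB_{R+\rho/2}$. By the area formula,
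\begin{equation}\label{steiner}
|X_t(E_R)|=\sum_{k=0}^nc_k(R)\,(1-t)^{n-k}t^k\quad\text{for }t\in[0,1],\qquad c_k(R)\ge0.
\end{equation}
Since $|X_t(z)-z|\le\rho/2$, we have
\begin{equation}\label{sandwich}
C_t\cap\BB_R\subset X_t(E_R)\subset C_t\cap\BB_{R+\rho}.
\end{equation}
Taking $t=0$ and $t=1$ we get $c_0(R),c_n(R)\ge|\BB_R|$. Therefore
\begin{equation}\label{local}
|C_t\cap\BB_{R+\rho}|\ge\beta_n(t)\,|\BB_R|.
\end{equation}

(a) Let $H$ be any convex function. Choose regular $H_k$ converging to $H$ uniformly on $\BB_{K+1}$; for instance, mollify a Lipschitz convex extension of $H|_{\BB_{K+1}}$ and add $|p|^2/k$. Denote by $B_1^k$ the backward operator of $H_k$. The function $B_1^kg_1$ is reconstructible for $H_k$. By Proposition \ref{basic}(c), the corresponding solutions converge uniformly to $u$ and $w$. So a point that lies in infinitely many of the coincidence sets $C_t^k$ lies in $C_t$. By Fatou's lemma, \eqref{local} holds for $H$, with $\rho+1$ in place of $\rho$. This settles the case $r=n$. If $r<n$, we apply this inequality to $\hat H$ on every slice and integrate over the slices.

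(b) Multiply $H$ by a cut-off function equal to $1$ on $\BB_{K+1}$. Then add a large multiple of a smooth convex function with bounded Hessian that vanishes on $\BB_K$ and is uniformly convex outside $\BB_{K+1}$. This makes $H$ regular without changing it on $\BB_K$. By \eqref{sandwich}, the polynomials \eqref{steiner} divided by $|\BB_R|$ converge pointwise to the density of $C_t$. Hence their coefficients converge.
\end{proof}

\section{Proof of the main result}\label{proof}

\subsection{A Liouville theorem}
We call a convex $H$ \emph{normalized} if it is of class $C^4$ near $0$ and $H(0)=0$, $\nabla H(0)=0$, $D^2H(0)=I$. Wherever $D^2H$ is invertible we write $G=(D^2H)^{-1}$. For a normalized $H$ put
$$\M(\xi,\eta)=\frac{d^2}{ds^2}\Big|_{s=0}\langle G(s\eta)\xi,\xi\rangle=2\,|D^3H(0)(\xi,\eta,\cdot)|^2-D^4H(0)(\xi,\xi,\eta,\eta).$$
This is a quadratic form in each argument, and $\M(\xi,\eta)=\M(\eta,\xi)$. Up to a negative factor it is the Ma-Trudinger-Wang tensor of the cost $L(y-x)$.

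\begin{Prop}\label{liouville}
Let $n\ge2$. Assume that $H$ satisfies \eqref{S}, has rank $n$ and is not quadratic. Then a transformation \eqref{change} turns $H$ into a normalized Hamiltonian such that, for some $\mu>0$,
\begin{equation}\label{star}
\M(e_j,e_1)=\M(e_1,e_j)=\mu\quad\text{for }j=2,\dots,n.
\end{equation}
\end{Prop}

\begin{proof}
Let $E$ be the finite set in \eqref{S} and $\Omega=\{p\notin E\mid D^2H(p)>0\}$. The range of $\nabla H$ contains the interior of $\dom L$, so $\Omega\neq\emptyset$ by Sard's theorem. For $p\in\Omega$ and $\eta\ne0$, let $A(s)$ be the matrix of the quadratic form $\xi\mapsto\langle G(p+s\eta)\xi,\xi\rangle$ in a fixed orthonormal basis of $\eta^\perp$. Put
$$\sigma(p,\eta)=\tr\big(A(0)^{-1}A''(0)\big).$$
We claim that $\sigma$ takes a positive value. Suppose that $\sigma\le0$ everywhere. Let $m=n-1$, $\phi=(\det A)^{1/m}$ and $Z=A^{-1/2}A'A^{-1/2}$. As long as $p+s\eta\in\Omega$, we have
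\begin{equation}\label{concave}
m\,\frac{\phi'}{\phi}=\tr Z,\qquad m\,\frac{\phi''}{\phi}=\sigma(p+s\eta,\eta)-\tr Z^2+\frac{(\tr Z)^2}{m}\le0 .
\end{equation}
So $\phi$ is concave along every segment contained in $\Omega$.

We first deduce that $\Omega=\R^n\setminus E$. Otherwise $\Omega$ has a boundary point outside $E$, because $\R^n\setminus E$ is connected. Near that point we find an open ball $D\subset\Omega$ and $\bar p\in\partial D\setminus E$ with $\det D^2H(\bar p)=0$. Let $\eta$ be a unit vector pointing from $\bar p$ into $D$. Along the corresponding chord of $D$, Cramer's rule gives
$$\det A=\frac{\langle D^2H\,\eta,\eta\rangle}{\det D^2H}.$$
If $D^2H(\bar p)\ne0$, we can choose $\eta$ so that the numerator is positive at $\bar p$. Then $\phi\to\infty$ at $\bar p$. If $D^2H(\bar p)=0$, the same follows from $A\ge\|D^2H\|^{-1}I$. But a concave function on a bounded interval is bounded above. Hence $\Omega=\R^n\setminus E$.

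On every line missing $E$ the function $\phi$ is now positive and concave, hence constant. Then \eqref{concave} gives $\tr Z=0$ and $\tr Z^2\le0$, so $A'=0$. Fix $p\notin E$. All but finitely many lines through $p$ miss $E$. By continuity, $D^3H(p)(G\xi,G\xi,\eta)=0$ whenever $\xi\perp\eta$. Equivalently,
$$D^3H(p)(\zeta,\zeta,\eta)=0\quad\text{whenever}\quad\langle D^2H(p)\zeta,\eta\rangle=0.$$
So the cubic form $D^3H(p)(\zeta,\zeta,\zeta)$ is constant on the connected ellipsoid $\langle D^2H(p)\zeta,\zeta\rangle=1$. Being odd, it vanishes. Thus $H$ is quadratic, a contradiction. The claim is proved.

Choose $(p_0,\eta)$ with $\sigma(p_0,\eta)>0$ and $\langle D^2H(p_0)\eta,\eta\rangle=1$. Apply \eqref{change} with $b=\nabla H(p_0)$ and a matrix $N$ such that $N^\top D^2H(p_0)N=I$ and $Ne_1=\eta$. The new Hamiltonian is normalized. The map $\xi\mapsto N^\top\xi$ takes $\eta^\perp$ onto $e_1^\perp$ and identifies the old and the new forms $A(s)$. So the form $\M(\cdot,e_1)$ on $e_1^\perp$ has trace $\sigma(p_0,\eta)>0$. Every quadratic form has equal diagonal entries in some orthonormal basis: take a unit vector on which it equals its mean eigenvalue, and proceed by induction. A rotation of $e_1^\perp$ therefore gives \eqref{star}.
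\end{proof}

\begin{Rem}
The proof depends on $H$ being finite on whole lines. Khan, Zhang and Zheng \cite{KZZ} found non-quadratic convex costs satisfying the Ma-Trudinger-Wang condition, such as $L(v)=|v|-\log(1+|v|)$. The Hamiltonian of this cost is finite only on a ball.
\end{Rem}

\subsection{Initial functions generated by a lattice}\label{lat}
Let $H$ be normalized. For a lattice $\Lambda\subset\R^n$ let $N_\Lambda(x)$ be the set of points of $\Lambda$ nearest to $x$. We call $\Lambda$ \emph{simplicial} if every set $N_\Lambda(x)$ is affinely independent. Let $S(\Lambda)$ be the set of pairs $(x,y)$ for which there are weights $\lambda_a\ge0$, $a\in N_\Lambda(x)$, with sum $1$, such that
\begin{equation}\label{test}
y=\sum_a\lambda_aa\quad\text{and}\quad\sum_a\lambda_a\M(\xi,a-y)\le0\ \text{ for all }\ \xi\perp N_\Lambda(x)-N_\Lambda(x).
\end{equation}

We consider only lattices with $\dist(\cdot,\Lambda)\le\sqrt n$, and we put $K=\sqrt n+1$. Fix $\chi\in C_c^\infty(\R^n)$ equal to $1$ on $\BB_{K+1}$, and define
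$$H_\delta(p)=\tfrac12|p|^2+\chi(p)\big(\delta^{-2}H(\delta p)-\tfrac12|p|^2\big).$$
As $\delta\to0$, the difference $H_\delta-\frac12|\cdot|^2$ tends to $0$ uniformly with its first two derivatives. So $H_\delta$ is regular for small $\delta$. Its Lagrangian $L_\delta$ is such that $L_\delta-\frac12|\cdot|^2\to0$ uniformly with its gradient. Let
$$g^\delta(x)=-\min_{a\in\Lambda}L_\delta(a-x).$$
For small $\delta$, every minimizing $a$ satisfies $|\nabla L_\delta(a-x)|\le K$. Hence $g^\delta$ is $K$-Lipschitz. It is $\Lambda$-periodic, and it is reconstructible for $H_\delta$ by Proposition \ref{contact}(b). Let $\Gamma_\delta$ be the corresponding set $\Gamma$. On $\Gamma_\delta$ we have $|\nabla L_\delta(y-x)|\le K$, hence $|y-x|\le K+1$.

\begin{Prop}\label{limit}
Let $\Lambda$ be simplicial. If $(x_\delta,y_\delta)\in\Gamma_\delta$ converge to $(x,y)$ along a sequence $\delta\to0$, then $(x,y)\in S(\Lambda)$.
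\end{Prop}

\begin{proof}
Along a subsequence, the points $a\in\Lambda$ that minimize $L_\delta(a-x_\delta)$ form a fixed set $N'\subset N_\Lambda(x)$. For $a\in N'$ put
$$f_a=L_\delta(y_\delta-\cdot)-L_\delta(a-\cdot),\qquad p_a=\nabla L_\delta(a-x_\delta),\qquad p=\nabla L_\delta(y_\delta-x_\delta).$$
Then $p_a\to a-x$ and $p\to y-x$. The functions $f_a$ agree at $x_\delta$, and $\max_af_a$ has a local minimum there. Since $\nabla f_a(x_\delta)=p_a-p$, the vector $p$ is a convex combination $\sum_a\lambda_a^\delta p_a$. We may assume that $\lambda^\delta_a\to\lambda_a$. Then $y=\sum_a\lambda_aa$. We put $\lambda_a=0$ for $a\notin N'$.

The set $N'$ is affinely independent, and so are the vectors $p_a$ for small $\delta$. Hence, near $x_\delta$, the set $\Sigma$ on which all $f_a$ agree is a $C^2$ submanifold. Its tangent space at $x_\delta$ is the orthogonal complement of the differences $p_a-p_{a'}$. Let $\xi\perp N_\Lambda(x)-N_\Lambda(x)$, and let $\xi_\delta$ be the projection of $\xi$ onto this tangent space. By affine independence, $\xi_\delta\to\xi$.

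The function $f=\sum_a\lambda_a^\delta f_a$ has zero gradient at $x_\delta$, and its restriction to $\Sigma$ has a local minimum there. Therefore $\langle D^2f(x_\delta)\xi_\delta,\xi_\delta\rangle\ge0$. As $p$ and all $p_a$ lie in $\BB_K$, we have $D^2f_a(x_\delta)=G(\delta p)-G(\delta p_a)$. The function $G$ is of class $C^2$ near $0$. We expand it about $\delta p$. The linear terms cancel, and we obtain
$$0\ge\sum_a\lambda_a^\delta\big\langle\big(G(\delta p_a)-G(\delta p)\big)\xi_\delta,\xi_\delta\big\rangle=\frac{\delta^2}2\sum_a\lambda_a^\delta\,\M(\xi_\delta,p_a-p)+o(\delta^2).$$
Dividing by $\delta^2$ and passing to the limit gives \eqref{test}.
\end{proof}

Without the inequality in \eqref{test}, the set $\pi_t(S(\Lambda))$ would be all of $\R^n$, tiled by weighted sums of Voronoi faces and their dual Delaunay faces. This tiling is the mixed complex of Edelsbrunner \cite{Ed}. The shrunken Voronoi cells have density $(1-t)^n$, and the shrunken Delaunay cells have density $t^n$. We now choose $\Lambda$ so that the inequality excludes almost all the rest.

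\subsection{Lattices with very unequal sides}

\begin{Prop}\label{periodic}
Let $H$ be as in Proposition \ref{liouville}. There is $p_0\in\R^n$ with the following property. For every $\eps>0$ there is a $1$-Lipschitz function $\psi$, periodic with respect to a lattice and with $|\psi|\le1$, such that $\langle p_0,\cdot\rangle+\psi$ is reconstructible and its coincidence set $C_t$ has density at most $\beta_n(t)+\eps$ for all $t\in[0,1]$.
\end{Prop}

\begin{proof}
We work first with a normalized $H$ satisfying \eqref{star}. The letter $c$ denotes constants that depend only on $n$ and $\M$. It is enough to obtain the bound $\beta_n(t)+c\eps$ for small $\eps$.

Put $\ell_i=\eps^{i-1}$. For small $\gamma\ge0$, let $P_\gamma$ be the positive square root of the matrix with diagonal entries $\ell_i^2$ and all other entries $-\gamma$. Let $\Lambda_\gamma=P_\gamma\Z^n$. Thus $\Lambda_0=\ell_1\Z\times\dots\times\ell_n\Z$.

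\smallskip
\emph{Step 1. The lattice $\Lambda_\gamma$ is simplicial for small $\gamma>0$.} This is classical for lattices of Voronoi's first kind \cite{ConS}; here is a direct argument. Fix $x$ and let $Q(m)=|P_\gamma m-x|^2$ for $m\in\Z^n$. With coordinatewise maxima and minima,
$$Q(m)+Q(m')-Q(m\vee m')-Q(m\wedge m')=2\gamma\,\|(m-m')^+\|_1\,\|(m-m')^-\|_1 .$$
So the minimizers of $Q$ form a chain in the coordinatewise order. For $\gamma=0$, two minimizers differ by at most $1$ in each coordinate. By periodicity and compactness, the same holds for small $\gamma$ and all $x$. The successive differences in the chain then have disjoint supports, so they are linearly independent.

\smallskip
\emph{Step 2. Limits of points of $S(\Lambda_\gamma)$.} Let $(x^\gamma,y^\gamma)\in S(\Lambda_\gamma)$ converge to $(x,y)$ along a sequence $\gamma\to0$. We may assume that $N_{\Lambda_\gamma}(x^\gamma)=P_\gamma N'$ with a fixed $N'\subset\Z^n$, and that the weights converge. Then $P_0N'\subset N_{\Lambda_0}(x)$ and $y=\sum_{a\in P_0N'}\lambda_aa$. Let
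$$J=\{\,i\mid x_i\in\ell_i(\Z+\tfrac12)\,\}.$$
For $i\in J$, every $a\in P_0N'$ has $a_i=x_i\pm\ell_i/2$. For $j\notin J$, every such $a$ has $a_j=y_j$, and this is the point of $\ell_j\Z$ nearest to $x_j$. In particular,
\begin{equation}\label{box}
y_j\in\ell_j\Z\ \text{ for }j\notin J,\qquad|y_i-x_i|\le\ell_i/2\ \text{ for all }i.
\end{equation}
For $j\notin J$ the vector $\ell_jP_\gamma^{-1}e_j$ is orthogonal to $P_\gamma(N'-N')$ and tends to $e_j$. Hence \eqref{test} gives
\begin{equation}\label{test0}
\sum_a\lambda_a\M(e_j,a-y)\le0\quad\text{for all }j\notin J.
\end{equation}

Suppose that $J$ is neither empty nor $\{1,\dots,n\}$, and let $i=\min J$. If $i>1$, take $j=1$. If $i=1$, take any $j\notin J$. In both cases $j\notin J$ and $\M(e_j,e_i)=\mu$, by \eqref{star}. The coordinates of $a-y$ with index less than $i$ vanish, the $i$-th is at most $\ell_i$ in modulus, and the remaining ones are at most $\eps\ell_i$. Therefore
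$$\sum_a\lambda_a\M(e_j,a-y)\ge\mu\sum_a\lambda_a(a_i-y_i)^2-c\eps\ell_i^2=\mu\big(\tfrac14\ell_i^2-(y_i-x_i)^2\big)-c\eps\ell_i^2 .$$
Together with \eqref{test0} this yields
\begin{equation}\label{thin}
(\tfrac12-c\eps)\,\ell_i\le|y_i-x_i|\le\tfrac12\ell_i\quad\text{for }i=\min J.
\end{equation}
Let $S^*$ be the set of all pairs that satisfy \eqref{box}, and also \eqref{thin} when $J$ is neither empty nor $\{1,\dots,n\}$. We have shown that $(x,y)\in S^*$.

\smallskip
\emph{Step 3. The size of $\pi_t(S^*)$.} The coordinates of $z=\pi_t(x,y)$ are
$$z_j=y_j+(1-t)(x_j-y_j)\ \text{ for }j\notin J,\qquad z_i=x_i+t(y_i-x_i)\ \text{ for }i\in J.$$
So the pairs in $S^*$ with a given $J$ are mapped into a product of $n$ periodic subsets of $\R$. The $k$-th factor has period $\ell_k$ and consists of at most two intervals per period. The product has density $(1-t)^n$ if $J=\emptyset$, and $t^n$ if $J=\{1,\dots,n\}$. For every other $J$ it has density at most $c\eps$, by \eqref{thin}. Enlarging a factor by the distance $\eps\ell_n$ adds at most $4\eps$ to its density. Hence the $\eps\ell_n$-neighbourhood $U_t$ of $\pi_t(S^*)$ is a $\Lambda_0$-periodic set of density at most $\beta_n(t)+c\eps$.

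\smallskip
\emph{Step 4. Choice of $\gamma$ and $\delta$.} Let $D_\gamma=P_\gamma[0,1]^n$. By Steps 1 and 2 and compactness, we can fix $\gamma>0$ such that:
\begin{itemize}[leftmargin=8mm]
\item $\Lambda_\gamma$ is simplicial and $\dist(\cdot,\Lambda_\gamma)\le\sqrt n$;
\item $D_\gamma\subset\BB_K$ and $|D_\gamma\triangle D_0|\le\eps|D_0|$;
\item all pairs in $S(\Lambda_\gamma)$ with $|x|\le3K$ lie within $\eps\ell_n/2$ of $S^*$.
\end{itemize}
Apply Subsection \ref{lat} to $\Lambda_\gamma$. By Proposition \ref{limit}, for all small $\delta$ the pairs in $\Gamma_\delta$ with $|x|\le3K$ lie within $\eps\ell_n$ of $S^*$. The coincidence set of $g^\delta$ is $C_t=\pi_t(\Gamma_\delta)$, and $|y-x|\le K+1$ on $\Gamma_\delta$. Hence $C_t\cap D_\gamma\subset U_t$ for all $t$. The density of $C_t$ is thus
$$\frac{|C_t\cap D_\gamma|}{|D_\gamma|}\le\frac{|U_t\cap D_0|+\eps|D_0|}{(1-\eps)|D_0|}\le\beta_n(t)+c\eps.$$

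By Proposition \ref{basic}(c), the solutions do not change if we replace $H_\delta$ by $\delta^{-2}H(\delta\,\cdot)$. The scaling $\delta^2u(t,x/\delta)$ then turns them into solutions for $H$. So $\delta^2g^\delta(\cdot/\delta)$ is reconstructible for $H$, with the same densities. Its supremum norm and its Lipschitz constant tend to $0$ with $\delta$. We return to the original Hamiltonian by \eqref{change2}.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{main}]
(a) If $H$ is affine, then $B_t$ is the inverse of $F_t$. Otherwise the reductions of Section \ref{prel} lead to $H(p)=\frac12|p|^2$. Since $g_0=B_1g_1$, the function $\varphi=g_0+\frac12|\cdot|^2$ is convex. Given $z$ and $0<t<1$, let $v$ be optimal for $u(t,z)$ and put $x=z-tv$. A smooth function with gradient $v$ at $x$ touches $g_0$ from below at $x$. Hence $y=x+v\in\partial\varphi(x)$, which means that $(x,y)\in\Gamma$. So $z=\pi_t(x,y)\in C_t$.

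(b) The lower bound is Theorem \ref{lower}(a). If $r=1$, then $\beta_r\equiv1$ and we can take $g_0=0$. Let $r\ge2$. For any $\kappa\in[0,1]$ we construct a reconstructible function such that
\begin{equation}\label{mix}
C_t\ \text{ has density }\ \kappa\beta_r(t)+1-\kappa\ \text{ for all }t\in[0,1].
\end{equation}
The theorem is the case $\kappa=1$.

Apply Proposition \ref{periodic} to $H$ if $r=n$. If $r<n$, apply it to $\hat H$ and take functions independent of the remaining variables. We obtain reconstructible functions $g^k=\langle p_0,\cdot\rangle+\psi_k$, $k\ge1$, where $\psi_k$ is periodic, $1$-Lipschitz and $|\psi_k|\le1$. Their coincidence sets $C_t^k$ are periodic, with densities between $\beta_r(t)$ and $\beta_r(t)+1/k$. Let $d_k$ be the diameter of a period cell of $\psi_k$, and put $R_k=k(d_1+\dots+d_k+k)$.

Let $W$ be the open wedge in which the polar angle of $(x_1,x_2)$ lies in $(0,2\pi\kappa)$. Let $W_k=W\cap\{R_k<|x|<R_{k+1}\}$. Define
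$$g=\langle p_0,\cdot\rangle+\sum_{k\ge1}\min\{1,\dist(\cdot,\R^n\setminus W_k)\}\,\psi_k,\qquad g_0=B_1F_1g.$$
The function $g$ is Lipschitz with constant $|p_0|+2$; let $\rho$ correspond to this constant. The function $g_0$ is reconstructible, and
$$u(t,\cdot)=F_tB_1F_1g,\qquad w(t,\cdot)=B_{1-t}F_1g.$$
By Proposition \ref{basic}(b), the values of these functions at $z$ are determined by the restriction of $g$ to $z+\BB_{3\rho}$. Hence $C_t$ agrees with $C_t^k$ at the points of $W_k$ that are farther than $3\rho+1$ from $\partial W_k$. Also, $C_t$ contains all points farther than $3\rho$ from $W$, because $g$ is linear outside $W$.

Let $R_k\le R<R_{k+1}$ with $k$ large, and let $j\le k$. For $d\le R$, the $d$-neighbourhood of the boundary of $W_j\cap\BB_R$ has measure $O(dR^{n-1})$. Counting period cells, we get
$$\big|\,|C_t\cap W_j\cap\BB_R|-\beta_r(t)\,|W_j\cap\BB_R|\,\big|\le\tfrac1j\,|W_j\cap\BB_R|+O\big((d_j+\rho+1)R^{n-1}\big).$$
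We sum over $j\le k$. The first terms on the right add up to $o(R^n)$, and the second ones to $O(R^n/k)$. So $|C_t\cap W\cap\BB_R|=\kappa\beta_r(t)|\BB_R|+o(R^n)$. Finally, $|(C_t\setminus W)\cap\BB_R|=(1-\kappa)|\BB_R|+O(R^{n-1})$. This proves \eqref{mix}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{plane}]
By Theorem \ref{lower}(b), $\theta(t)=1-(2-c_1)\,t(1-t)$ with $c_1\ge0$. Since $\theta\le1$, we have $c_1\le2$. Conversely, \eqref{mix} with $r=2$ gives $\theta(t)=1-2\kappa\,t(1-t)$.
\end{proof}

\section{What happens for other Hamiltonians?}\label{further}

\noindent We do not know the worst case for each individual nonsmooth convex Hamiltonian. In this section we show that the time average of the bound $\beta_n$ is optimal for a typical convex $H$. We also show that $\beta_n$ cannot be improved in the class of Mayer problems, and that no positive bound exists when $H$ may depend on the state.

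\subsection{Typical convex Hamiltonians}
The convex functions on $\R^n$, with locally uniform convergence, form a Baire space.

\begin{Prop}
Let $n\ge2$. For a residual set of convex Hamiltonians, the infimum of the time average of the density of $C_t$, taken over reconstructible functions with periodic gradient, equals $2/(n+1)$.
\end{Prop}

\begin{proof}
Let $T=1$. For a Lipschitz $g$ with periodic gradient, let $\Theta(H,g)$ be this average for the initial function $B_1F_1g$. It is the relative measure of $\{u=w\}$ in the product of $[0,1]$ and a period cell. By Proposition \ref{basic}(c) and Fatou's lemma, $\Theta(\cdot,g)$ is upper semicontinuous. So is $\Theta_*=\inf_g\Theta(\cdot,g)$. By Theorem \ref{lower}(a), and trivially for affine $H$, we have $\Theta_*\ge2/(n+1)$. Hence $\{\Theta_*=2/(n+1)\}$ is a $G_\delta$ set. By Proposition \ref{periodic} it contains all smooth non-quadratic convex Hamiltonians of rank $n$, and these are dense.
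\end{proof}

\subsection{Mayer problems}
These correspond to positively homogeneous Hamiltonians. For $n=1$ they satisfy $u=w$ for reconstructible data \cite[Sect.~5.2]{MP}.

\begin{Prop}
For every $n$ and $\eps>0$ there are a norm $H$, a time $T$, and a function reconstructible in time $T$ such that the density of $C_t$ is at most $\beta_n(t/T)+\eps$ for all $t\in[0,T]$.
\end{Prop}

\begin{proof}
Let $d$ be the $\ell^q$ distance, $1<q<\infty$, and let $H$ be the dual norm. Then $F_t$ and $B_t$ take the minimum and the maximum over $d$-balls of radius $t$. Put $Y=2\Z^n$ and $X=Y+(1,\dots,1)$. We have $d(\cdot,Y)\le n^{1/q}$, with equality exactly on $X$. Given $\alpha\in(0,1)$, choose $T\in(n^{1/q}-\alpha,n^{1/q})$ such that $d(x,Y)\ge T$ implies $d(x,X)\le\alpha$. By symmetry the same implication holds with $X$ and $Y$ exchanged. Let
$$g_0=B_T\big(-d(\cdot,Y)\big)=-\big(d(\cdot,Y)-T\big)^+.$$
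If $d(z,X)>t+\alpha$, then $g_0=0$ on the ball of radius $t$ about $z$, so $u(t,z)=0$. If $d(z,Y)>T-t+\alpha$, then every $y$ within $T-t$ of $z$ has $d(y,X)<T$, so $w(t,z)=T-n^{1/q}<0$. The unit ball has measure at most $2^n$. Hence the density of $C_t$ is at most $(t+\alpha)^n+(T-t+\alpha)^n$. It remains to take $q$ large and $\alpha$ small.
\end{proof}

\begin{Rem}
For $H(p)=|p|$ and $n\ge2$, initial functions of the form $g(x_1,\dots,x_{n-1})+x_n$ reduce \eqref{HJ} to the equation of Example \ref{checker} in dimension $n-1$. So the worst case for the eikonal equation lies between $\beta_n$ and $\beta_{n-1}$. We have not determined it.
\end{Rem}

\subsection{Dependence on the state}
The last example lies in the class of Hamiltonians $H(x,p)$ considered in \cite{MP}. It is built from a conjugate pair of weak KAM solutions (compare \cite{CCH}).

\begin{Ex}
Let $n=1$, $d(x)=\dist(x,\Z)$, $H(x,p)=|p|-d(x)$ and $\varphi=d^2/2$. Trajectories have speed at most $1$ and running cost $d$. A trajectory from $x$ to $y$ of duration at least $1$ costs at least $\varphi(x)+\varphi(y)$, as one sees from its first and last half unit of time. This cost is attained when one endpoint is an integer nearest to the other.

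Let $g_0=-\varphi$ and $T\ge2$. Then $u(t,\cdot)=\varphi$ for $t\ge1$, and $w(t,\cdot)=-\varphi$ for $t\le T-1$. So $g_0$ is reconstructible in time $T$, but $C_t=\Z$ has measure zero for $1\le t\le T-1$.
\end{Ex}

\end{document}
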